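\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PROB}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mult}{\mathcal{M}}
\newcommand{\NB}{\mathsf{NegativeBinomial}}

\begin{document}
\title{Modes of Ancestral Posteriors in\\ Phylogenetic Birth-And-Death Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A gain-loss-duplication model turns the sizes of a gene family at the leaves of a phylogeny into a posterior distribution for its size at each ancestor. We ask how many modes this distribution can have. For the usual root distributions, the rates on the path from the root to the ancestor give bounds that hold for every tree and all data. If the gain rate is at least the duplication rate along the path, then the posterior is log-concave. If the two rates have a constant ratio below one, then it has at most two modes, and one of two modes is always zero. Both conditions are sharp. When gain may be switched off on some edges, posteriors approximate every distribution on the nonnegative integers. The upper bounds rest on a property of all models and all profiles: the conditional survival likelihoods at a node have an exponential generating polynomial with only real zeros.
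\end{abstract}

The model and the survival likelihoods studied here are those of Cs\H{u}r\"os and Mikl\'os~\cite{CM06,CM09}, where the biological motivation and the algorithms can be found. Sections~\ref{sec:intro}--\ref{sec:general} give the definitions and the results, and Section~\ref{sec:proofs} contains the proofs.

\section{Introduction}\label{sec:intro}
Let $T$ be a finite tree with root~$\rho$. Each node~$x$ carries a random family size $\xi(x)\in\N=\{0,1,2,\dotsc\}$, and $\xi(\rho)$ has distribution~$\gamma$. Each edge has its own length $t>0$, loss rate $\mu>0$, duplication rate $\lambda\ge0$ and gain rate $\kappa\ge0$. Along the edge, the size jumps from $n$ to $n+1$ at rate $\lambda n+\kappa$, and to $n-1$ at rate $\mu n$. The processes on the edges leaving a node start from the size at that node and run independently. A {\em profile}~$\Phi$ prescribes the sizes at the leaves. We also write $\Phi$ for the event that these sizes occur, and assume $\PROB\{\Phi\}>0$.

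A gene at~$x$ {\em survives} if it has a descendant at a leaf of the subtree~$T_x$ rooted at~$x$. Let $\Xi(x)$ be the number of surviving genes at~$x$, and let $D_x<1$ be the probability that a given gene at~$x$ does not survive. Ancestral gene content is inferred from the two posteriors
\[
\pi_x(n)=\PROB\{\xi(x)=n\mid\Phi\}
\qquad\text{and}\qquad
\Pi_x(s)=\PROB\{\Xi(x)=s\mid\Phi\},
\]
which are computed in \cite[Section~7]{CM09} and \cite[Corollary~7]{Cs22}, respectively. A {\em mode} of a distribution on~$\N$ is an interval on which the distribution is constant and whose neighbors in~$\N$ have strictly smaller probability. A mean or a credible interval is a good summary of a posterior with one mode, and may be a poor summary otherwise. Our problem is to find how many modes $\pi_x$ and $\Pi_x$ can have.

We call the path from $\rho$ to~$x$ the {\em lineage} of~$x$. Table~\ref{tbl:main} shows the answer. The first three rows impose no condition on the profile, on the loss rates, or on any rate outside the lineage.

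\begin{table}[ht]\footnotesize
\begin{center}
\begin{tabular}{llll}
\hline
\textbf{Rates on the lineage} & \textbf{Shape of $\pi_x$ and $\Pi_x$} & \textbf{Modes} & \textbf{Result}\\
\hline
$\kappa\ge\lambda$ & log-concave & one & Theorem~\ref{tm:one}\\
$\kappa=0$ & log-concave on $\{1,2,\dotsc\}$ & at most two & Corollary~\ref{cor:DL}\\
$\kappa=\theta\lambda$, $0<\theta<1$ & log-convex, then log-concave & at most two & Theorem~\ref{tm:two}\\
$\kappa\in\{0,\theta\lambda\}$, $\theta>0$ & dense among all distributions & unbounded & Theorem~\ref{tm:universal}\\
\hline
\end{tabular}
\end{center}
\caption{Shapes of ancestral posteriors. The constant $\theta$ is common to all edges of the lineage. The conditions on the root distribution are given in the statements.}\label{tbl:main}
\end{table}

We know of no earlier bound on the number of modes of these posteriors. The closest work in phylogenetics is by Dinh and Matsen~\cite{DM}, who study the likelihood of a substitution model as a function of one edge length. They prove unimodality for the simplest models and a density theorem for Kimura's model, and our results follow the same pattern. For a single birth-and-death chain, Liggett and Vandenberg-Rodes \cite[Theorem~1.1]{LV} show that real zeros of the probability generating function are preserved only if the birth rate is constant, which excludes duplication. We show that conditional likelihoods have real zeros even with duplication, and use this to control the posteriors.

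We need the standard description of one edge \cite{Kendall,CM09}. Put
\[
p=\frac{\mu\,(1-e^{-(\mu-\lambda)t})}{\mu-\lambda e^{-(\mu-\lambda)t}},
\qquad q=\frac{\lambda}{\mu}\,p,
\]
with $p=q=\mu t/(1+\mu t)$ when $\lambda=\mu$. Put $\theta=\kappa/\lambda$ if $\lambda>0$, and $r=\kappa p/\mu$ if $\lambda=0$. With $(\theta)_k=\theta(\theta+1)\dotsm(\theta+k-1)$, define triangular matrices indexed by~$\N$:
\begin{align*}
B_p(n,s)&=\binom ns(1-p)^sp^{n-s},\\
G_{\theta,q}(s,s+k)&=\frac{(\theta+s)_k}{k!}(1-q)^{\theta+s}q^k,
\qquad G_r(s,s+k)=e^{-r}\frac{r^k}{k!}.
\end{align*}
Row~0 of $G_{\theta,q}$ is the distribution $\NB(\theta,q)$. By \cite[Theorem~2]{Cs22}, the transition matrix of the edge is
\begin{equation}\label{eq:factor}
W=B_pG,\qquad\text{where $G=G_{\theta,q}$ if $\lambda>0$, and $G=G_r$ if $\lambda=0$.}
\end{equation}
For a sequence~$f$, we write $Wf$ and $fW$ for the products with $f$ as a column and as a row. A dot denotes the termwise product of sequences.

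Let $\Phi_x$ and $\overline\Phi_x$ be the events that the leaves inside and outside~$T_x$, respectively, agree with the profile. Define the {\em inside}, {\em outside} and {\em conditional survival likelihoods}
\begin{gather*}
I_x(n)=\PROB\{\Phi_x\mid\xi(x)=n\},\qquad
O_x(n)=\PROB\{\overline\Phi_x;\ \xi(x)=n\},\\
L_x(s)=\PROB\{\Phi_x\mid\Xi(x)=s;\ \xi(x)=n\}.
\end{gather*}
Conditioning on $\xi(x)=n$ means starting the process on $T_x$ from $n$ genes. The value $L_x(s)$ is the same for all $n\ge s$, and it vanishes when $s$ exceeds the total number~$M_x$ of genes observed in~$T_x$. For an edge~$xy$, write $J_y=W_{xy}I_y$. The first lemma records the usual recursions \cite{CM09,Cs22}.

\begin{lemma}\label{lm:recursion}
At a leaf, $I_x$ is the indicator sequence of the observed size. At the root, $O_\rho=\gamma$. For an inner node~$x$ and a child~$y$ of~$x$,
\begin{equation}\label{eq:recursion}
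I_x=\prod_{y'}J_{y'},\qquad
O_y=\Bigl(O_x\cdot\prod_{y'\ne y}J_{y'}\Bigr)W_{xy},
\end{equation}
where the termwise products run over the children of~$x$. At every node,
\begin{equation}\label{eq:posterior}
I_x=B_{D_x}L_x,\qquad
\pi_x\propto O_x\cdot I_x,\qquad
\Pi_x\propto(O_xB_{D_x})\cdot L_x .
\end{equation}
\end{lemma}

\section{Zeros of survival polynomials}\label{sec:zeros}
A nonnegative sequence~$f$ is {\em log-concave} if its support is an interval and $f(n)^2\ge f(n-1)f(n+1)$ for all $n\ge1$. Termwise products and pointwise limits of log-concave sequences are log-concave, and a log-concave distribution has one mode.

A nonnegative sequence~$f$ is a {\em multiplier sequence} if, whenever a real polynomial $\sum_nc_nz^n$ has only real zeros, $\sum_nf(n)c_nz^n$ has only real zeros or vanishes identically. Let $\mult$ be the set of these sequences, and let $\hat f(z)=\sum_nf(n)z^n/n!$. The theorem of P\'olya and Schur~\cite{PS} (see also~\cite{CC}) states that a nonnegative sequence~$f$ belongs to~$\mult$ if and only if
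\begin{equation}\label{eq:PS}
\hat f(z)=cz^ke^{bz}\prod_i(1+\alpha_iz),
\qquad c,b,\alpha_i\ge0,\quad k\in\N,\quad\sum_i\alpha_i<\infty .
\end{equation}
In particular, $\mult$ contains the geometric sequences and the indicator sequences~$\delta_m$. It is closed under termwise products by definition, and under finite pointwise limits by Hurwitz's theorem. Its members are log-concave, by Newton's inequalities for the real-rooted polynomials $\sum_n\binom Nnf(n)z^n$.

\begin{lemma}\label{lm:edge}
If $f\in\mult$, then $B_pf\in\mult$. The sequences $G_{\theta,q}f$ and $G_rf$ belong to~$\mult$ whenever their terms are finite.
\end{lemma}

The analytic content of Lemma~\ref{lm:edge} is a special case of a theorem of Kozitsky and Wo\l owski \cite[Theorem~1.3]{KW} on the operator $z\partial_z^2+\theta\partial_z$. We include a short direct proof. Since a speciation multiplies likelihoods termwise, the property propagates through the whole tree.

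\begin{theorem}\label{tm:zeros}
For all rates, all profiles and every node~$x$, the sequences $I_x$ and $L_x$ belong to~$\mult$, and so does $J_x$ if $x\ne\rho$. In particular, the {\em survival polynomial}
\[
S_x(z)=\sum_{s=0}^{M_x}L_x(s)\frac{z^s}{s!}
\]
has only real, nonpositive zeros. Conversely, every nonconstant polynomial with only negative zeros is, up to a constant factor, a limit of survival polynomials.
\end{theorem}

This is a strong restriction on what data can say about an ancestor. In Kimura's model, by contrast, every positive vector is proportional to a vector of inside likelihoods \cite[Theorem~4.3]{DM}.

\section{Log-concave posteriors}\label{sec:one}
By Theorem~\ref{tm:zeros}, only the outside likelihood can spoil log-concavity in~\eqref{eq:posterior}. For an edge, let $W^+(n,m)$ be the probability of going from $n$ to~$m$ without visiting~0.

\begin{lemma}\label{lm:forward}
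Let $f$ be a summable log-concave sequence. Then $fW^+$ is log-concave for all rates, and $fW$ is log-concave if $\kappa\ge\lambda$.
\end{lemma}

\begin{theorem}\label{tm:one}
If $\gamma$ is log-concave and $\kappa\ge\lambda$ on every edge of the lineage of~$x$, then $\pi_x$ and $\Pi_x$ are log-concave for every profile.
\end{theorem}

The theorem covers all gain-loss models. The root distribution may be, for example, Poisson, Bernoulli, uniform on an interval, or negative binomial with $\theta\ge1$.

For arbitrary rates, Lemma~\ref{lm:forward} identifies the source of additional modes. Let $t_x$ be the length of the lineage of~$x$, and let $X(t)$, $0\le t\le t_x$, be the family size along it. Define the {\em time of last absence} as $\tau=\sup\{t\colon X(t)=0\}$, with $\tau=-\infty$ if the family is present throughout.

\begin{theorem}\label{tm:origin}
For all rates and all profiles, the conditional distributions of $\xi(x)$ and of $\Xi(x)$ given $\Phi$ and~$\tau$ are almost surely log-concave on the event $\{\tau\ge0\}$. The same holds on $\{\tau=-\infty\}$ if the restriction of $\gamma$ to the positive integers is log-concave.
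\end{theorem}

\begin{corollary}\label{cor:DL}
Suppose that $\kappa=0$ on the lineage of~$x$ and that the restriction of $\gamma$ to the positive integers is log-concave. Then so are the restrictions of $\pi_x$ and~$\Pi_x$, and each posterior has at most two modes.
\end{corollary}

\section{Constant ratio of gain to duplication}\label{sec:two}
Suppose now that $\kappa=\theta\lambda$ along the lineage for a single~$\theta$. This holds, for instance, when the rates are the same on all edges and $\lambda>0$. Section~\ref{sec:one} deals with $\theta\ge1$ and $\theta=0$. For $0<\theta<1$, the negative binomial weights
\[
w_\theta(n)=\frac{(\theta)_n}{n!}
\]
are strictly log-convex, and their product with a merely log-concave sequence can have any number of modes. A multiplier sequence is more rigid.

\begin{lemma}\label{lm:inflection}
Let $0<\theta<1$, $R\in\mult$ and $f=w_\theta\cdot R$. If the inequality $f(n)^2\ge f(n-1)f(n+1)$ holds at some $n\ge1$, then it holds at all larger~$n$.
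\end{lemma}

\begin{theorem}\label{tm:two}
Let $0<\theta<1$, and suppose that $\kappa=\theta\lambda$ on every edge of the lineage of~$x$. Let $\gamma$ be $\NB(\theta,q)$ for some~$q$, or the distribution of a finite sum of independent Poisson and Bernoulli variables (constants included). For every profile, each $f\in\{\pi_x,\Pi_x\}$ has the following properties.
\begin{enumerate}
\item The sequence $f/w_\theta$ belongs to~$\mult$.
\item There is an $N\in\{1,2,\dotsc,\infty\}$ such that $f(n)^2<f(n-1)f(n+1)$ exactly when $1\le n<N$.
\item There are at most two modes. If there are two, then one of them is~$\{0\}$.
\end{enumerate}
For every $0<\theta<1$, there is an example with $\kappa=\theta\lambda$ on all edges in which $\pi_x$ has two modes.
\end{theorem}

\section{Edge-specific ratios}\label{sec:general}
Call a model {\em regular} if the tree is binary and all loss and duplication rates are positive. If we allow the gain rate to vanish on some edges, and keep a constant ratio on the others, then no restriction on the shape of the posterior remains.

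\begin{theorem}\label{tm:universal}
Fix $\theta>0$. For every distribution $\sigma$ on~$\N$ and every $\varepsilon>0$, there are a regular model, a profile and a node~$x$ such that both $\pi_x$ and $\Pi_x$ are within $\varepsilon$ of $\sigma$ in total variation. The model has $\kappa\in\{0,\theta\lambda\}$ on every edge and a root distribution $\NB(\theta,q)$.
\end{theorem}

Even small departures from the conditions of Theorems~\ref{tm:one} and~\ref{tm:two} allow arbitrarily many modes.

\begin{theorem}\label{tm:sharp}
Let $h\ge1$. In each of the following cases, there are a regular model, a nonzero profile and a node~$x$ for which $\pi_x$ has at least $h$ modes.
\begin{enumerate}
\item Any numbers $0<\theta_-<1<\theta_+$ are given. The model has $\kappa/\lambda\in\{\theta_-,\theta_+\}$ on every edge and a root distribution $\NB(\theta_+,q)$.
\item Any $\varepsilon>0$ is given, and $\theta>0$ is sufficiently small in terms of $h$ and~$\varepsilon$. The model has $\kappa/\lambda\in\{\theta,(1+\varepsilon)\theta\}$ on every edge and a root distribution $\NB(\theta,q)$. The profile consists of a single gene.
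\end{enumerate}
\end{theorem}

\section{Mathematical proofs}\label{sec:proofs}
\begin{proof}[Proof of Lemma~\ref{lm:recursion}]
Given $\xi(x)$, the processes below the different edges leaving~$x$ are independent of each other and of~$\overline\Phi_x$. This gives~\eqref{eq:recursion} and the formula for~$\pi_x$. Genes at~$x$ survive independently, so
\[
\PROB\{\Phi_x;\ \Xi(x)=s\mid\xi(x)=n\}=B_{D_x}(n,s)L_x(s).
\]
Summing over~$s$ gives the formula for~$I_x$. Multiplying by $O_x(n)$ and summing over~$n$ gives the formula for~$\Pi_x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:edge}]
The first claim follows from~\eqref{eq:PS} and
\begin{equation}\label{eq:thin}
\widehat{B_pf}(z)=e^{pz}\hat f\bigl((1-p)z\bigr).
\end{equation}

For the other claims, let $f_N(n)=f(n)\,N(N-1)\dotsm(N-n+1)/N^n$. The factor multiplying $f(n)$ has exponential generating function $(1+z/N)^N$, so $f_N\in\mult$. As $N\to\infty$, $f_N$ increases to~$f$, and hence $Gf_N$ increases to~$Gf$. We may therefore assume that $\hat f$ is a nonzero polynomial with only nonpositive zeros. Then $\widehat{G_rf}(z)=e^{-r}\hat f(z+r)$ also has only nonpositive zeros.

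Let $\Delta=z\partial_z^2+\theta\partial_z$. The polynomial $\Delta^k\hat f$ is the exponential generating function of $s\mapsto(\theta+s)_kf(s+k)$, so
\[
\widehat{G_{\theta,q}f}(z)=(1-q)^\theta\,\bigl(e^{q\Delta}\hat f\bigr)\bigl((1-q)z\bigr).
\]
On polynomials of bounded degree, $e^{q\Delta}=\lim_k(1+q\Delta/k)^k$. It thus suffices to show that $H=F+\varepsilon\Delta F$ has only nonpositive zeros if $\varepsilon>0$ and $F$ is a monic polynomial with only nonpositive zeros. Constants are trivial, and by continuity we may assume that $F$ has $d\ge1$ simple negative zeros.

Let $0>\zeta_1>\dots>\zeta_{d-1}$ be the zeros of~$F'$, so that $F(\zeta_i)$ has sign $(-1)^i$. Since $(F'/F)'<0$ away from the zeros of~$F$, we have $F(\zeta_i)F''(\zeta_i)<0$. Consequently,
\[
H(\zeta_i)=F(\zeta_i)+\varepsilon\zeta_iF''(\zeta_i)
\]
has sign $(-1)^i$. Moreover, $H(0)=F(0)+\varepsilon\theta F'(0)>0$, and $H$ is monic of degree~$d$, so it has sign $(-1)^d$ near $-\infty$. These $d$ sign changes account for all the zeros of~$H$.
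\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:zeros}]
At a leaf, $I_x$ is an indicator sequence and belongs to~$\mult$. If $I_y\in\mult$, then $J_y=B_pGI_y\in\mult$ by Lemma~\ref{lm:edge}, the sums being finite because $I_y\le1$. By~\eqref{eq:recursion} and induction from the leaves, all $I_x$ and $J_x$ belong to~$\mult$. Equations~\eqref{eq:posterior} and~\eqref{eq:thin} give
\begin{equation}\label{eq:IS}
\hat I_x(z)=e^{D_xz}S_x\bigl((1-D_x)z\bigr).
\end{equation}
The left-hand side is nonzero and has the form~\eqref{eq:PS}. Hence $S_x$ has only nonpositive zeros, and $L_x\in\mult$.

For the converse, let $x$ be the parent of $M$ leaves with one gene each. On the $i$-th edge take $\lambda=0$, $p=1-\varepsilon$ and $r=r_i>0$. Then $D_x=p^M$ and
\[
I_x(n)=\prod_{i=1}^Me^{-r_i}p^{n-1}(n\varepsilon+r_ip).
\]
Fix $z>0$, and let $Z$ be a Poisson variable with mean $z/(1-D_x)$. By~\eqref{eq:IS}, $S_x(z)=e^z\,\mathbb{E}I_x(Z)$. As $\varepsilon\to0$, we have $\varepsilon Z\to z/M$ in probability. Since $I_x\le1$, it follows that $S_x(z)\to\prod_ie^{-r_i}(z/M+r_i)$. The degrees are at most~$M$, so the coefficients converge too. The zeros $-Mr_i$ of the limit are arbitrary negative numbers.
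\end{proof}

For Lemma~\ref{lm:forward} we use an elementary inequality, which goes back to the work of Kurtz~\cite{Kurtz} on triangular arrays.

\begin{lemma}\label{lm:kurtz}
Let $\mathcal K$ be a finite interval of integers. Let $f$ be log-concave on~$\mathcal K$ and zero elsewhere, and let $c$ be an affine function that is nonnegative on~$\mathcal K$. Then $f(n)+c(n)f(n-1)$ and $f(n)+c(n)f(n+1)$ are log-concave on~$\mathcal K$.
\end{lemma}
\begin{proof}
By reflection, it is enough to treat $g_n=f_n+c_nf_{n-1}$, where we write arguments as subscripts. The support of~$g$ is that of~$f$, with possibly one adjacent point added. If $n-1,n+1\in\mathcal K$, then the relation $2c_n=c_{n-1}+c_{n+1}$ gives
\begin{align*}
g_n^2-g_{n-1}g_{n+1}={}&\bigl(f_n^2-f_{n-1}f_{n+1}\bigr)
+c_{n-1}\bigl(f_{n-1}f_n-f_{n-2}f_{n+1}\bigr)\\
&+\bigl(c_n^2f_{n-1}^2-c_{n-1}c_{n+1}f_{n-2}f_n\bigr).
\end{align*}
All three terms are nonnegative, because $f$ is log-concave, $c_{n-1}\ge0$ and $c_n^2\ge c_{n-1}c_{n+1}\ge0$.
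\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:forward}]
Take $\mathcal K=\{1,\dotsc,N\}$ for $W^+$, and $\mathcal K=\{0,\dotsc,N\}$ for~$W$. The chain killed on leaving~$\mathcal K$ has generator $Q=Q_1+Q_2+Q_3$, where for $g$ supported on~$\mathcal K$ and $n\in\mathcal K$,
\begin{align*}
(gQ_1)(n)&=\bigl(\lambda(n-1)+\kappa\bigr)g(n-1),\\
(gQ_2)(n)&=\mu(n+1)\,g(n+1),\\
(gQ_3)(n)&=-\bigl((\lambda+\mu)n+\kappa\bigr)g(n).
\end{align*}
The affine function $\lambda(n-1)+\kappa$ is nonnegative for $n\ge1$, and also at $n=0$ if $\kappa\ge\lambda$. By Lemma~\ref{lm:kurtz}, $1+\varepsilon Q_1$ and $1+\varepsilon Q_2$ preserve log-concavity on~$\mathcal K$ for $\varepsilon>0$. So does $e^{\varepsilon Q_3}$, which multiplies by a geometric sequence. The product formula for finite matrices,
\[
e^{tQ}=\lim_{k\to\infty}\Bigl((1+tQ_1/k)(1+tQ_2/k)e^{tQ_3/k}\Bigr)^k,
\]
shows that $f|_{\mathcal K}\,e^{tQ}$ is log-concave. The process does not explode, so as $N\to\infty$ this sequence increases to $fW^+$ or $fW$, respectively.
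\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:one}]
The sequences $I_y$, $J_y$ and $L_y$ are log-concave by Theorem~\ref{tm:zeros}. Starting from $O_\rho=\gamma$, Equation~\eqref{eq:recursion} and Lemma~\ref{lm:forward} show that $O_y$ is log-concave at every node of the lineage. The matrix $B_{D_x}$ is the identity or the transition matrix of an edge with $\kappa=\lambda=0$, so $O_xB_{D_x}$ is log-concave as well. Now apply~\eqref{eq:posterior}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:origin} and Corollary~\ref{cor:DL}]
On $\{\tau=t_x\}$ we have $\xi(x)=\Xi(x)=0$ almost surely. If $0\le\tau<t_x$, then $X$ jumps from 0 to~1 at time~$\tau$ and stays positive afterwards.

For a time $t$ interior to an edge of the lineage, let $\kappa(t)$ be the gain rate. Let $\omega(t)$ be the probability that $X(t)=0$ and that the leaves branching off before~$t$ agree with~$\Phi$. Let $f_t(n)$ be the probability, starting from $X(t)=1$, that $X$ stays positive, that $X(t_x)=n$, and that the remaining leaves outside~$T_x$ agree with~$\Phi$. The Markov property gives the last-exit formula
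\[
\PROB\{\tau\in dt;\ \xi(x)=n;\ \overline\Phi_x\}=\omega(t)\kappa(t)f_t(n)\,dt\qquad\{n\ge1\}.
\]
Given $\xi(x)$, the process on $T_x$ is independent of $\tau$ and~$\overline\Phi_x$. As in~\eqref{eq:posterior}, the conditional distributions of $\xi(x)$ and $\Xi(x)$ given $\Phi$ and $\tau=t$ are therefore proportional to $f_t\cdot I_x$ and $(f_tB_{D_x})\cdot L_x$.

The sequence $f_t$ is obtained from $\delta_1$ by applying the matrices~$W^+$ of the remaining edge segments and multiplying by the sequences~$J_y$ of the side branches. It is log-concave by Lemma~\ref{lm:forward} and Theorem~\ref{tm:zeros}, and hence so are both conditional distributions. For $\tau=-\infty$, start at the root with the restriction of $\gamma$ to the positive integers in place of~$\delta_1$.

If $\kappa=0$ on the lineage, then 0 is absorbing there. The events $\{\xi(x)>0\}$ and $\{\Xi(x)>0\}$ are then contained in $\{\tau=-\infty\}$, which gives the corollary.
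\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:inflection}]
We deduce the inequality at $n+1$ from the inequality at~$n$. It is trivial if $R(n)R(n+2)=0$. Since the support of~$R$ is an interval, we may thus assume $R(n),R(n+1),R(n+2)>0$. For $k\in\{n,n+1\}$, put
\[
\alpha_k=1-\frac{R(k-1)R(k+1)}{R(k)^2}\in[0,1],
\qquad b_k=\sqrt{\frac{k(k+\theta)}{1-\theta}}.
\]
The weights satisfy
\[
\frac{w_\theta(k)^2}{w_\theta(k-1)w_\theta(k+1)}=\frac{(k+1)(k+\theta-1)}{k(k+\theta)}=1-\frac1{b_k^2},
\]
so the inequality at~$k$ is equivalent to $\sqrt{\alpha_k}\ge1/b_k$. Also $b_{n+1}\ge b_n+1$, since the derivative of $\sqrt{k(k+\theta)}$ with respect to~$k$ is at least~1.

Applying the multiplier sequence $R$ to $z^{n-1}(1+z)^3$ shows that
\[
R(n-1)+3R(n)z+3R(n+1)z^2+R(n+2)z^3
\]
has three real zeros. Its discriminant is therefore nonnegative, which is the higher order Tur\'an inequality (see~\cite{Dimitrov})
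\begin{multline*}
4\bigl(R(n)^2-R(n-1)R(n+1)\bigr)\bigl(R(n+1)^2-R(n)R(n+2)\bigr)\\
\ge\bigl(R(n)R(n+1)-R(n-1)R(n+2)\bigr)^2 .
\end{multline*}
After division by $R(n)^2R(n+1)^2$ and taking square roots, it reads
\[
2\sqrt{\alpha_n\alpha_{n+1}}\ge\alpha_n+\alpha_{n+1}-\alpha_n\alpha_{n+1},
\]
that is, $\bigl|\sqrt{\alpha_n}-\sqrt{\alpha_{n+1}}\bigr|\le\sqrt{\alpha_n\alpha_{n+1}}$. Consequently,
\[
\sqrt{\alpha_{n+1}}\ge\frac{\sqrt{\alpha_n}}{1+\sqrt{\alpha_n}}\ge\frac1{b_n+1}\ge\frac1{b_{n+1}},
\]
as required.
\end{proof}

All our examples come from one construction. As in~\cite{DM}, we multiply likelihoods by attaching many leaves to one node, and then resolve the node with short edges.

\begin{lemma}\label{lm:build}
Let $0=a_0<a_1<\dots<a_k<1$ and $\theta_1,\dotsc,\theta_k\ge0$, with $\theta_k>0$. Let $P$ be the distribution with
\begin{equation}\label{eq:prior}
\sum_nP(n)z^n\propto\prod_{j=1}^k\Bigl(\frac{1-a_{j-1}z}{1-a_jz}\Bigr)^{\theta_j}.
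\end{equation}
Let $W=B_pG_{\theta_k,q}$ with $0\le p\le1$ and $0<q<1$. Let $m\ge1$ and $K\ge1$ be integers, and define the distribution
\[
f(n)\propto P(n)\,W(n,m)^K .
\]
Then $f$ is a limit in total variation of posteriors $\pi_x$ in regular models that have $\kappa/\lambda\in\{\theta_1,\dotsc,\theta_k\}$ on every edge and a negative binomial root distribution with parameter~$\theta_k$. The profile has $m$ genes at each of $K$ leaves and none elsewhere. If $p=0$, then $\Pi_x$ converges to~$f$ as well.
\end{lemma}
\begin{proof}
We first allow every edge to have any parameters $(p,q)\in[0,1]\times[0,1)$ in~\eqref{eq:factor}. Put $q_j=(a_j-a_{j-1})/(1-a_{j-1})$. Take a path $\rho=x_k,\dotsc,x_1=x$ with root distribution $\NB(\theta_k,q_k)$, and give the edge $x_{j+1}x_j$ the matrix $B_0G_{\theta_j,q_j}$.

Let $g_a(z)=(1-a)z/(1-az)$. On the edge into~$x_j$, each gene has offspring generating function~$g_{q_j}$. Direct calculation gives
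\[
g_{q_j}\circ g_{a_{j-1}}=g_{a_j}
\qquad\text{and}\qquad
1-q_jg_{a_{j-1}}(z)=\frac{1-a_jz}{1-a_{j-1}z}.
\]
By the first identity, the number of descendants at~$x$ of one gene at~$x_j$ has generating function $g_{a_{j-1}}$. The genes at~$x_j$ that stem from gains on the incoming edge, or the root genes if $j=k$, form a $\NB(\theta_j,q_j)$ group. By the second identity, their descendants contribute the $j$-th factor of~\eqref{eq:prior}, up to a constant. The groups are independent, so $\xi(x)$ has distribution~$P$.

Attach $K$ leaves with $m$ genes each to~$x$ by edges with matrix~$W$. Attach to every~$x_j$ one more leaf with no genes, by an edge with $p=1$ and $q=0$; for such a leaf $J\equiv1$. Resolve the multifurcation below~$x$ by edges with $p=q=0$, whose matrix is the identity. Assign the ratio~$\theta_k$ to all the added edges. The tree is now binary, the profile has probability at least $P(0)W(0,m)^K>0$, and $\pi_x=f$.

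Finally, move all pairs $(p,q)$ slightly into $(0,1)^2$, keeping the ratios. Each such pair comes from positive rates \cite[Theorem~1]{Cs22}. Indeed, take $\lambda/\mu=q/p$ and $(\mu-\lambda)t=\ln\frac{1-q}{1-p}$ if $p\ne q$, and $\lambda t=\mu t=p/(1-p)$ if $p=q$. The joint probability mass function of the node sizes is continuous in the parameters. By Scheff\'e's lemma it is continuous in total variation, and hence so is~$\pi_x$. If $W$ has $p=0$, then $D_x\to0$ as the perturbation vanishes. Since the distributions of $\xi(x)$ converge, $\PROB\{\Xi(x)\ne\xi(x)\}\to0$, which gives the last claim.
\end{proof}

We use Lemma~\ref{lm:build} with two kinds of leaves. For $W=B_pG_{\theta,q}$ with $\theta>0$,
\begin{subequations}
\begin{align}
W(n,1)&=(1-q)^\theta\bigl(\theta qp^n+n(1-p)(1-q)p^{n-1}\bigr)&&\{p>0\},\label{eq:single}\\
W(n,m)&=W(0,m)\,\beta_m(n)\Bigl(\frac{1-q}{q}\Bigr)^n&&\{p=0\},\label{eq:many}
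\end{align}
\end{subequations}
where $\beta_m(n)=m(m-1)\dotsm(m-n+1)/(\theta)_n$.

\begin{proof}[Proof of Theorem~\ref{tm:two}]
Let $\mathcal C$ be the set of summable sequences $w_\theta\cdot R$ with $R\in\mult$. We first show that $\gamma\in\mathcal C$. In the negative binomial case, $\gamma/w_\theta$ is geometric. In the other case, the sequence $n!\,\gamma(n)$ belongs to~$\mult$ by~\eqref{eq:PS}. Lemma~\ref{lm:edge} applied to~$\delta_m$ shows, through~\eqref{eq:many}, that $\beta_m\in\mult$. Hence $1/(\theta)_n=\lim_m\beta_m(n)m^{-n}$ is a multiplier sequence (a classical fact due to Laguerre), and so is $\gamma(n)/w_\theta(n)=n!\,\gamma(n)/(\theta)_n$.

The identity $w_\theta(s+k)\binom{s+k}{s}=w_\theta(s)(\theta+s)_k/k!$ gives, for $0\le p,q<1$,
\begin{align*}
(w_\theta\cdot R)B_p&=(1-p)^{-\theta}\,w_\theta\cdot(G_{\theta,p}R),\\
(w_\theta\cdot R)G_{\theta,q}&=(1-q)^{\theta}\,w_\theta\cdot(B_qR).
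\end{align*}
The left-hand sides are summable if $w_\theta\cdot R$ is. By Lemma~\ref{lm:edge}, $\mathcal C$ is therefore closed under right multiplication by $B_p$ and~$G_{\theta,q}$. Every edge of the lineage has a matrix $B_pG_{\theta,q}$, with $q=0$ if $\kappa=\lambda=0$. The set $\mathcal C$ is also closed under termwise multiplication by the bounded multiplier sequences $I_y$, $J_y$ and~$L_y$. Lemma~\ref{lm:recursion} now yields Claim~1, and Lemma~\ref{lm:inflection} yields Claim~2.

For Claim~3, note that the support of~$f$ is an interval. If $f(0)=0$, then $N=1$ and $f$ is log-concave. Otherwise, consider the ratios $\varrho_n=f(n+1)/f(n)$ for $n$ in the support. They increase strictly up to $n=N-1$ and are nonincreasing afterwards. A mode $\{a,\dotsc,b\}$ with $a\ge1$ requires $\varrho_{a-1}>1>\varrho_b$. Such a sequence of ratios cannot return above~1 after falling from above~1, so at most one mode avoids~0. If $\{0,\dotsc,b\}$ is a mode with $b\ge1$, then $\varrho_b<\varrho_{b-1}=1$. All later ratios are then below~1, and there is no other mode.

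For the example, apply Lemma~\ref{lm:build} with all $\theta_j=\theta$ and $a_k=1/2$, so that $P=\NB(\theta,1/2)$. Fix $u$ with $2/(1+\theta)<u<1/\theta$. Take $m=1$ and $p=1-K^{-2}$, and choose $q\in(0,1)$ such that
\[
\frac{(1-p)(1-q)}{\theta pq}=\frac{\ln(2u)}{K}.
\]
By~\eqref{eq:single}, $\bigl(W(n,1)/W(0,1)\bigr)^K\to(2u)^n$ as $K\to\infty$. Hence $f(1)/f(0)\to\theta u<1$ and $f(2)/f(1)\to(1+\theta)u/2>1$. For large~$K$ we get $f(0)>f(1)<f(2)$, and these strict inequalities also hold for posteriors close enough to~$f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:universal}]
We write $\sigma$ as a very log-concave likelihood times a very log-convex sequence, and realize the second factor as a prior. That rapidly growing sequences are mixtures of geometric ones is a classical idea from the moment problem~\cite{Boas}.

We may assume that the support of $\sigma$ is exactly $\{0,\dotsc,m\}$ with $m=2d\ge2$, because such distributions are dense. For $0\le n\le m$, put $\varphi(n)=-\ln\beta_m(n)$. Then $\varphi(0)=0$, and $\varphi$ is strictly convex, since $\beta_m(n+1)/\beta_m(n)=(m-n)/(\theta+n)$ is strictly decreasing. Define
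\[
F(n)=\frac{\sigma(n)}{\sigma(0)}\,e^{K\varphi(n)}\qquad\{0\le n\le m\}.
\]
All asymptotic statements below refer to $K\to\infty$ with $\sigma$ and $\theta$ fixed.

For $j=1,\dotsc,d$, define $c_j,u_j>0$ by requiring $c_ju_j^n=F(n)$ at $n=2j-1$ and $n=2j$. Let $\ell_j$ be the affine function that agrees with $\varphi$ at these two points. For every other $n\in\{0,\dotsc,m\}$, strict convexity gives
\[
\frac{c_ju_j^n}{F(n)}=O\bigl(e^{K(\ell_j(n)-\varphi(n))}\bigr)=o(1).
\]
Taking $n=0$ shows that $c_j\to0$. Each $n\in\{1,\dotsc,m\}$ belongs to exactly one of the pairs, so
\begin{equation}\label{eq:mixture}
\sum_{j=1}^dc_ju_j^n=(1+o(1))F(n)\qquad\{1\le n\le m\}.
\end{equation}
The slopes of the $\ell_j$ increase strictly with~$j$, so $u_{j+1}/u_j\to\infty$.

Put $v_j=u_j(1-c_j/\theta)$. For large~$K$ we have $0<v_1<u_1<\dots<v_d<u_d$. Consider the power series
\[
A(z)=\prod_{j=1}^d\Bigl(\frac{1-v_jz}{1-u_jz}\Bigr)^{\theta}=\exp\Bigl(\sum_{n\ge1}e_nz^n\Bigr),
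\qquad e_n=\frac\theta n\sum_{j=1}^d(u_j^n-v_j^n).
\]
Since $c_j\to0$, we have $\theta(u_j^n-v_j^n)/n=(1+o(1))c_ju_j^n$. By~\eqref{eq:mixture}, $e_n=(1+o(1))F(n)$ for $1\le n\le m$.

The coefficient $[z^n]A$ equals $e_n$ plus a fixed linear combination of products $e_{n_1}\dotsm e_{n_i}$, where $i\ge2$ and the positive integers $n_1,\dotsc,n_i$ sum to~$n$. Strict convexity and $\varphi(0)=0$ give $\varphi(n_l)<(n_l/n)\varphi(n)$, whence $\sum_l\varphi(n_l)<\varphi(n)$. Each product is therefore $o(F(n))$, and
\begin{equation}\label{eq:coeff}
[z^n]A=(1+o(1))F(n)\qquad\{0\le n\le m\}.
\end{equation}

Choose $\eta>0$ with $\eta u_d<1$. Apply Lemma~\ref{lm:build} with $k=2d$ and
\[
a_{2j-1}=\eta v_j,\qquad a_{2j}=\eta u_j,\qquad\theta_{2j-1}=0,\qquad\theta_{2j}=\theta .
\]
The product in~\eqref{eq:prior} is then $A(\eta z)$. For the leaves, take $p=0$ and choose $q$ with $\bigl((1-q)/q\bigr)^K=1/\eta$. By~\eqref{eq:many}, the distribution $f$ of the lemma vanishes for $n>m$. For $0\le n\le m$, Equation~\eqref{eq:coeff} gives
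\[
f(n)\propto\beta_m(n)^K\,[z^n]A=(1+o(1))\frac{\sigma(n)}{\sigma(0)}.
\]
Thus $f\to\sigma$, and Lemma~\ref{lm:build} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:sharp}]
In both cases we use Lemma~\ref{lm:build} with $k=2h+1$ and $m=K=1$. The modes of~$f$ will be forced by finitely many strict inequalities, which also hold for posteriors close enough to~$f$.

{\em Case 1.} Take $p=1$, so that $W(n,1)$ is constant and $f=P$. Let $\theta_j=\theta_+$ for odd $j\le k$ and $\theta_j=\theta_-$ for even $j\le k$, and put $\theta_{k+1}=0$. For $1\le i\le k+1$, define
\[
A_i(z)=(1-z)^{-\theta_i}\prod_{j=1}^{i-1}(1-a_jz)^{\theta_{j+1}-\theta_j}.
\]
Then $A_{k+1}$ is the product in~\eqref{eq:prior}, and $A_{i+1}\to A_i$ coefficientwise as $a_i\to1$. The product over $j<i$ is analytic in a disk of radius greater than~1 and is positive at $z=1$. For $i\le k$, singularity analysis \cite[Chapter~VI]{FS} therefore gives
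\[
[z^n](1-z)A_i(z)\sim C_i\,\frac{n^{\theta_i-2}}{\Gamma(\theta_i-1)}\qquad\{n\to\infty\},
\]
with $C_i>0$. For large~$n$, this coefficient has the sign of $\theta_i-1$.

Choose the parameters for $i=1,\dotsc,k$ in turn, starting with $n_0=0$. First pick $n_i>n_{i-1}$ such that $[z^{n_i}](1-z)A_i$ has the sign of $\theta_i-1$. Then pick $a_i\in(a_{i-1},1)$ so close to~1 that the coefficients of $(1-z)A_{i+1}$ at $n_1,\dotsc,n_i$ have the same signs as those of $(1-z)A_i$. In the end, $P(n_i)-P(n_i-1)$ is positive for odd~$i$ and negative for even~$i$. Each of the $h$ disjoint intervals $[n_{2j-1},n_{2j}-1]$ thus contains a mode.

{\em Case 2.} Let $\theta_j=\theta c_j$, with $c_j=1$ for odd~$j$ and $c_j=1+\varepsilon$ for even~$j$. Put
\[
V(n)=\sum_{j=1}^kc_j(a_j^n-a_{j-1}^n),
\qquad\delta=\frac{\varepsilon}{3(1+\varepsilon)}.
\]
For $j=1,\dotsc,k$ in turn, starting with $n_0=0$, pick $n_j>n_{j-1}$ with $a_{j-1}^{n_j}<\delta/2$, and then $a_j<1$ with $a_j^{n_j}>1-\delta/2$. The weights $a_j^n-a_{j-1}^n$ are nonnegative and sum to at most~1. Hence $|V(n_j)-c_j|\le(1+\varepsilon)\delta=\varepsilon/3$, and $V(n_{2j})>V(n_{2j\pm1})$ for $j=1,\dotsc,h$. Fix $q=1/2$, and fix $p<1$ so close to~1 that $p^nV(n)$ satisfies the same inequalities.

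Now let $\theta\to0$. For $n\ge1$, expanding~\eqref{eq:prior} to first order in $\theta$ gives $P(n)/\theta\to V(n)/n$, and \eqref{eq:single} gives $W(n,1)\to n(1-p)(1-q)p^{n-1}$. Therefore
\[
\frac{f(n)}{f(n')}\to\frac{p^nV(n)}{p^{n'}V(n')}\qquad\{n,n'\ge1\}.
\]
For all small $\theta$ we obtain $f(n_{2j})>f(n_{2j\pm1})$, so each of the $h$ disjoint open intervals $(n_{2j-1},n_{2j+1})$ contains a mode.
\end{proof}

\section{Interpreting inferred family sizes}
Under the conditions of Theorem~\ref{tm:one}, the sizes whose posterior probability exceeds any given level form an interval. Under the conditions of Theorem~\ref{tm:two}, they form at most two intervals, and if there are two, the first begins at~0. In the latter setting, the inequality $\pi_x(0)\le\pi_x(1)$ certifies that the whole posterior has one mode, and $\pi_x(1)^2\ge\pi_x(0)\pi_x(2)$ certifies that it is log-concave.

The events counted in~\cite{CM09} distinguish absent, single-copy and multi-copy families. If $\pi_x$ is log-concave, then summing $\pi_x(0)\pi_x(n+1)\le\pi_x(1)\pi_x(n)$ over $n\ge0$ gives
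\[
\PROB\{\xi(x)=1\mid\Phi\}\ge\PROB\{\xi(x)=0\mid\Phi\}\cdot\PROB\{\xi(x)>0\mid\Phi\}.
\]
So a reconstruction that is undecided between absence and presence must give substantial weight to a single copy. By Theorem~\ref{tm:universal}, no such inequality holds with unrestricted edge-specific rates. In that case, Theorem~\ref{tm:origin} shows that the posterior is still a mixture of log-concave distributions, indexed by the time at which the family last entered the lineage, provided that $\gamma$ is log-concave.

All these statements concern fixed rates; averaging over rate categories is not covered. The examples of Section~\ref{sec:general} use extreme parameters, and lineages whose number of edges grows with the number of modes. We do not know whether, for log-concave~$\gamma$, the number of modes is bounded by a function of the number of edges on the lineage.

\begin{thebibliography}{99}\small
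\bibitem{Boas} R.~P. Boas. The Stieltjes moment problem for functions of bounded variation. {\em Bull. Amer. Math. Soc.}, 45:399--404, 1939.

\bibitem{CC} T.~Craven and G.~Csordas. Composition theorems, multiplier sequences and complex zero decreasing sequences. In {\em Value Distribution Theory and Related Topics}. Kluwer, 2004.

\bibitem{Cs22} M.~Cs\H{u}r\"os. Gain-loss-duplication models on a phylogeny: exact algorithms for computing the likelihood and its gradient. arXiv:2107.11440, 2021.

\bibitem{CM06} M.~Cs\H{u}r\"os and I.~Mikl\'os. A probabilistic model for gene content evolution with duplication, loss, and horizontal transfer. In {\em Proc. RECOMB}, 2006. arXiv:q-bio/0509037.

\bibitem{CM09} M.~Cs\H{u}r\"os and I.~Mikl\'os. Mathematical framework for phylogenetic birth-and-death models. arXiv:0902.0970, 2009.

\bibitem{Dimitrov} D.~K. Dimitrov. Higher order Tur\'an inequalities. {\em Proc. Amer. Math. Soc.}, 126:2033--2037, 1998.

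\bibitem{DM} V.~Dinh and F.~A. Matsen IV. The shape of the one-dimensional phylogenetic likelihood function. arXiv:1507.03647, 2015.

\bibitem{FS} P.~Flajolet and R.~Sedgewick. {\em Analytic Combinatorics}. Cambridge University Press, 2009.

\bibitem{Kendall} D.~G. Kendall. Stochastic processes and population growth. {\em J. Roy. Statist. Soc. Ser.~B}, 11:230--282, 1949.

\bibitem{KW} Yu.~Kozitsky and L.~Wo\l owski. Laguerre entire functions and related locally convex spaces. arXiv:math/9812111, 1998.

\bibitem{Kurtz} D.~C. Kurtz. A note on concavity properties of triangular arrays of numbers. {\em J. Combin. Theory Ser.~A}, 13:135--139, 1972.

\bibitem{LV} T.~M. Liggett and A.~Vandenberg-Rodes. Stability on $\{0,1,2,\dotsc\}^S$: birth-death chains and particle systems. arXiv:1009.4899, 2010.

\bibitem{PS} G.~P\'olya and I.~Schur. \"Uber zwei Arten von Faktorenfolgen in der Theorie der algebraischen Gleichungen. {\em J. Reine Angew. Math.}, 144:89--113, 1914.
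\end{thebibliography}

\end{document}
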